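\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Truncated covariance matrices: a short proof]
{Truncated covariance matrices and imbalanced spectral clustering: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When one component of a Gaussian mixture holds nearly all of the sample, its
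noise can hide the other components from PCA. Dong, Ghosh, Mukherjee and
Talukdar address this by deleting close pairs of points from the covariance
matrix, and they prove error bounds for the resulting methods of dimension
reduction and clustering.

In this work, we give a short proof of both of their theorems. An elementary
inequality bounds the loss of signal and the remaining noise together by a
single sum over pairs. The exponential moment of that sum is then controlled by
a Gaussian computation involving two data points. The proof needs no
decomposition of an ideal Laplacian, no linearisation of the matrix square root
and no matrix concentration inequality. It also gives explicit constants and
removes the additive $\log n$ terms from the original statements.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Spectral clustering of Gaussian mixtures}

A common way to recover the components of a Gaussian mixture from $n$ samples in
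$\R^p$ is to project on a few principal directions and cluster the projections.
Vempala and Wang \cite{VW} gave an early analysis of such projections. L\"offler,
Zhang and Zhou \cite{LZZ} proved that PCA followed by $k$-means has the optimal
error rate, and Zhang and Zhou \cite{ZZ} weakened the assumptions needed for
this. In both results, the required distance between centres grows as the share
of the smallest cluster shrinks.

\subsection{Imbalanced clusters and truncated covariance matrices}

The sample covariance matrix is a sum over pairs of observations, and one can
choose to keep only some of the pairs. Ghosh and Rigollet \cite{GR} kept the
close pairs. Ghosh, Mukherjee and Talukdar \cite{GMT} found the limiting spectra
of such matrices by expressing them through a graph Laplacian.

Dong, Ghosh, Mukherjee and Talukdar \cite{DGMT} keep the distant pairs, which
tend to join different clusters. Their main results, Theorems 4.1 and 4.6 of
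\cite{DGMT}, bound the errors of dimension reduction and of clustering after this
truncation. The size of the noise in these bounds is governed by the number $m$
of points outside the largest cluster, where the usual bounds for PCA have $n$.

\subsection{The present work}

The only earlier proof of these theorems that we know is the original one. It
diagonalises an ideal Laplacian, linearises the matrix square root around it, and
then runs two separate concentration arguments. The signal is treated with the
matrix Bernstein inequality and the noise with the scalar one, in each case after
checking moment conditions of every order
\cite[Lemmas A.1, B.1, B.2 and Proposition B.4]{DGMT}.

Our contribution is to combine signal and noise into one error vector per pair.
These vectors dominate the whole perturbation (Lemma~\ref{lem:pairs}), and each
satisfies a simple exponential moment bound (Lemma~\ref{lem:onepair}). Together
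with a short averaging step, the two lemmas replace everything listed above.

The other ideas are borrowed. From \cite{DGMT} we take the grouping of pairs into
matchings with at most $m$ cross-cluster pairs each, the use of Cauchy--Schwarz
to separate the truncation from the noise, and the use of a net. The observation
that pairs with distant centres are dropped too rarely to matter is also theirs.
Averaging over matchings by convexity is Hoeffding's device for $U$-statistics
\cite[Section 5]{Hoeffding}; see also Janson \cite{Janson}. The final
deterministic steps are standard, and we include their proofs; compare Wedin
\cite{Wedin}, Lei and Rinaldo \cite[Lemma 5.3]{LR}, and
\cite[Lemmas C.1 and G.1]{DGMT}.

\section{Setup and background}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\log_+x=\max\{\log x,0\}$. The Euclidean,
operator and Frobenius norms are $\norm{\cdot}_2$, $\norm{\cdot}_\op$ and
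$\norm{\cdot}_\F$. The $r$th largest singular value of $M$ is $\sigma_r(M)$, and
$\preceq$ is the positive semidefinite order. With $\one\in\R^n$ the vector of
ones, $H_n:=I_n-n^{-1}\one\one^\top$ is the centring projection.

\subsection{Gaussian Mixture Model}\label{sec:model}

Let $p\ge1$, $n\ge k\ge2$ and $\sigma,\Delta>0$. Fix centres
$\theta_1^*,\dots,\theta_k^*\in\R^p$ with
$\norm{\theta_a^*-\theta_b^*}_2\ge\Delta$ for $a\ne b$. Fix also labels
$z^*\in[k]^n$ such that every cluster $B_a:=\{i:z_i^*=a\}$ is nonempty. The data
are
\[
X_i=\mu_i+\varepsilon_i,\qquad \mu_i:=\theta^*_{z_i^*},\qquad i\in[n],
\]
with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2I_p)$. Let $X$, $P$ and
$E$ be the $p\times n$ matrices with columns $X_i$, $\mu_i$ and $\varepsilon_i$,
and put
\[
P_c:=PH_n,\qquad r_0:=\rank(P_c),\qquad r_*:=\min\{k-1,p\}.
\]
The columns of $P_c$ take $k$ distinct values and sum to zero, so
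$1\le r_0\le r_*$. The columns of $U_0\in\R^{p\times r_0}$ will be an orthonormal
basis of their span. The cluster sizes enter through
\[
m:=n-\max_a|B_a|,\qquad n_{\min}:=\min_a|B_a|,\qquad
h:=1+\log_+\frac{n}{p+m}.
\]
Finally, define an effective noise level $\tau>0$ and a signal-to-noise ratio
$\kappa$ by
\[
\tau^2:=\sigma^2+\frac{p\sigma^4}{\Delta^2},\qquad
\kappa:=\frac{\Delta^2}{\tau^2}=\frac{\Delta^4/\sigma^4}{p+\Delta^2/\sigma^2}.
\]
For $c\ge1$ and $T>0$,
\begin{equation}\label{eq:kappa}
\frac{\Delta^2}{\sigma^2}\ge2c\bigl(T+\sqrt{pT}\bigr)
\quad\Longrightarrow\quad
\frac1\kappa=\frac{\sigma^2}{\Delta^2}+\frac{p\sigma^4}{\Delta^4}
\le\frac1{2cT}+\frac1{4c^2T}\le\frac1{cT}.
\end{equation}

\subsection{Classical facts about matrices}

We quote three textbook facts.
\begin{enumerate}
\item[(F1)] There is a set $\mathcal V$ of at most $5^p$ unit vectors in $\R^p$
(a $1/2$-net) such that $\norm{M}_\op\le2\max_{v\in\mathcal V}\norm{M^\top v}_2$
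for all $M\in\R^{p\times n}$ \cite[Corollary 4.2.13 and Lemma 4.4.1]{Vershynin}.
\item[(F2)] If $\Pi$ is the orthogonal projection on $r$ leading left singular
vectors of a matrix $Y$, then $\norm{Y-\Pi Y}_\op\le\norm{Y-M}_\op$ whenever
$\rank(M)\le r$ \cite[Section 2.4]{GVL}.
\item[(F3)] Orthogonal projections $\Pi,\Pi'$ of equal rank on $\R^p$ satisfy
$\norm{\Pi-\Pi'}_\op=\norm{(I_p-\Pi)\Pi'}_\op$ \cite[Section 2.5]{GVL}.
\end{enumerate}

\section{Key ingredients and approach}\label{sec:method}

\subsection{The transformed data}

We use the estimator of \cite{DGMT} without change. Set
\[
\widehat A_{ij}:=
\begin{cases}
1,&\norm{X_i-X_j}_2^2\ge2\sigma^2p+\Delta^2/2,\\
0,&\text{otherwise},
\end{cases}
\]
and call the pair $\{i,j\}$ \emph{kept} or \emph{dropped} accordingly. The
Laplacian of the kept pairs, its scaled positive semidefinite square root, and
the transformed data are
\[
\widehat L:=\diag(\widehat A\one)-\widehat A,\qquad
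\widehat S:=(\widehat L/n)^{1/2},\qquad Y:=X\widehat S.
\]

\subsection{Dimension reduction and clustering after truncation}

Let $\widehat U_r\in\R^{p\times r}$ consist of $r$ leading left singular vectors
of $Y$. The span of $U_0$ is estimated by that of $\widehat U_{r_0}$. The labels
are estimated by taking any minimiser
$(\widehat z,\widehat\nu_1,\dots,\widehat\nu_k)$ of
\begin{equation}\label{eq:kmeans}
\sum_{i=1}^n\norm{\widehat U_{r_*}^\top Y_{\cdot,i}-\nu_{z_i}}_2^2,
\qquad z\in[k]^n,\quad\nu_1,\dots,\nu_k\in\R^{r_*}.
\end{equation}
With $\pi$ ranging over the permutations of $[k]$, the average and maximum
clustering errors are
\[
\ell(\widehat z,z^*):=\min_\pi\frac{|\{i:\pi(\widehat z_i)\ne z_i^*\}|}{n},
\qquad
\ell_\infty(\widehat z,z^*):=\min_\pi\max_{a\in[k]}
\frac{|\{i\in B_a:\pi(\widehat z_i)\ne a\}|}{|B_a|}.
\]

\subsection{One error vector for each pair}

Keeping a pair lets in its noise, and dropping it loses its signal. Our analysis
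therefore assigns to each pair $i<j$ the vector
\begin{equation}\label{eq:w}
w_{ij}:=
\begin{cases}
\varepsilon_i-\varepsilon_j,&\text{if $\{i,j\}$ is kept},\\
\mu_i-\mu_j,&\text{if $\{i,j\}$ is dropped}.
\end{cases}
\end{equation}
It is a function of $(\varepsilon_i,\varepsilon_j)$ alone, and it vanishes when a
same-cluster pair is dropped.

\section{Main Results}

Both theorems concern the model of Section~\ref{sec:model} and the estimators of
Section~\ref{sec:method}.

\subsection{Dimension Reduction}

\begin{theorem}[Error of the estimated subspace]\label{thm:dim}
If $\Delta^2/\sigma^2\ge2^9(h+\sqrt{ph})$, then with probability at least
$1-e^{-(p+m)}$,
\[
\norm{\widehat U_{r_0}\widehat U_{r_0}^\top-U_0U_0^\top}_\op
\le\frac{128\,\Delta}{\sigma_{r_0}(P_c)}\sqrt{\frac{p+m}{\kappa}}.
\]
\end{theorem}

\begin{remark}
Theorem 4.1 of \cite{DGMT} has the same hypothesis with an unspecified absolute
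constant. It asserts, with probability at least $1-e^{-c(p+m)}$, the bound
\[
\frac{C}{\sigma_{r_0}(P_c)}
\left[\sigma\sqrt{p+m+\log n}
+\Delta\sqrt{me^{-c\kappa}+\frac{p+m+\log n}{\kappa}}\,\right]
\]
for absolute constants $c,C>0$. With $c=1$ and $C=128$ this is larger than our
bound, so Theorem~\ref{thm:dim} implies that result in full.
\end{remark}

\subsection{Clustering Accuracy}

\begin{theorem}[Error of the estimated labels]\label{thm:clust}
Put $T:=h+r_*(p+m)/n_{\min}$. If $\Delta^2/\sigma^2\ge2^{18}(T+\sqrt{pT})$, then
with probability at least $1-e^{-(p+m)}$,
\[
\ell(\widehat z,z^*)\le\frac{2^{17}r_*(p+m)}{n\,\kappa},
\qquad
\ell_\infty(\widehat z,z^*)\le\frac{2^{17}r_*(p+m)}{n_{\min}\,\kappa}.
\]
\end{theorem}

\begin{remark}
Theorem 4.6 of \cite{DGMT} assumes this separation with $p+m+\log n$ in place of
$p+m$ in the second term of $T$. With probability at least $1-e^{-c(p+m)}$, it
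bounds both $n\,\ell$ and $n_{\min}\,\ell_\infty$ by
\[
Cr_*\left[\frac{p+m+\log n}{\kappa}+me^{-c\kappa}\right].
\]
Hence Theorem~\ref{thm:clust} implies that result in full. In both comparisons
the absence of $me^{-c\kappa}$ is only cosmetic, since
$e^{-c\kappa}\le1/(c\kappa)$. The absence of $\log n$ improves the order of the
bounds when $\log n\gg p+m$. We have not optimised the constants.
\end{remark}

\section{Proof overview}

As in \cite{DGMT}, both theorems come from a bound on
\[
\Xi:=\norm{Y-P_c}_\op.
\]

\subsection{Reduction to pairs}

The kept and the dropped pairs together form the complete graph, so the dropped
pairs have Laplacian $n(H_n-\widehat S^2)$. The inequality $(1-s)^2\le1-s^2$ on
$[0,1]$ gives $(H_n-\widehat S)^2\preceq H_n-\widehat S^2$. This disposes of the
square root, and bounds the squared error in a direction $v$ by
$\frac2n\sum_{i<j}\ip{v,w_{ij}}^2$.

\subsection{Bounding the sum over pairs}

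Up to the factor $2$, this expression is an average of $n$ sums over matchings,
and each of those sums has independent terms. Their exponential moments factor
over pairs. On the logarithmic scale, a cross-cluster pair contributes at most
$2$ and a same-cluster pair at most $2e^{-\kappa/256}$. Summing over a net gives
$\Xi\le64\tau\sqrt{p+m}$ with the required probability.
Appendix~\ref{app:pert} contains this argument in full.

\subsection{Dimension reduction and clustering error bounds}

Projecting on the leading singular vectors of $Y$ moves $P_c$ by at most $2\Xi$.
Appendices~\ref{app:dim} and~\ref{app:clust} deduce the two theorems from this.

\section{Acknowledgements and AI Statement}

The estimator and the two theorems, in their original form, are due to the
authors of \cite{DGMT}. The present proof and text were produced by an AI system,
and those authors bear no responsibility for them.

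\appendix

\section{Error Induced by the Truncation}\label{app:pert}

The first lemma holds for every realisation of the data.

\begin{lemma}[Reduction to pairs]\label{lem:pairs}
For every $v\in\R^p$,
\[
\norm{(Y-P_c)^\top v}_2^2\le\frac2n\sum_{i<j}\ip{v,w_{ij}}^2.
\]
\end{lemma}

\begin{proof}
For $x\in\R^n$, expanding the squares gives
\begin{equation}\label{eq:forms}
x^\top\widehat S^2x=\frac1n\sum_{i<j}\widehat A_{ij}(x_i-x_j)^2,
\qquad
x^\top H_nx=\frac1n\sum_{i<j}(x_i-x_j)^2.
\end{equation}
Thus $\widehat S\one=0$, so that $\widehat SH_n=H_n\widehat S=\widehat S$. Also
$\widehat S^2\preceq H_n\preceq I_n$, so the eigenvalues of $\widehat S$ lie in
$[0,1]$ and $\widehat S^2\preceq\widehat S$. It follows that
\[
(H_n-\widehat S)^2=H_n-2\widehat S+\widehat S^2\preceq H_n-\widehat S^2.
\]
Take $x=P^\top v$ and $y=E^\top v$. Then
$(Y-P_c)^\top v=\widehat Sy-(H_n-\widehat S)x$, and by \eqref{eq:forms},
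\begin{align*}
\norm{(Y-P_c)^\top v}_2^2
&\le2y^\top\widehat S^2y+2x^\top(H_n-\widehat S^2)x\\
&=\frac2n\sum_{i<j}
\Bigl[\widehat A_{ij}(y_i-y_j)^2+(1-\widehat A_{ij})(x_i-x_j)^2\Bigr].
\end{align*}
By \eqref{eq:w}, the bracket equals $\ip{v,w_{ij}}^2$.
\end{proof}

The second lemma is the only place where we use that the noise is Gaussian. Its
proof starts with the usual Chernoff bound for a noncentral chi-square variable.

\begin{lemma}[Exponential moment of one pair]\label{lem:onepair}
Let $\lambda:=1/(128\tau^2)$. For every unit vector $v\in\R^p$ and all $i<j$,
\[
\log\E e^{\lambda\ip{v,w_{ij}}^2}\le
\begin{cases}
2e^{-\kappa/256},&z_i^*=z_j^*,\\
2,&z_i^*\ne z_j^*.
\end{cases}
\]
\end{lemma}

\begin{proof}
Dividing the centres, the noise and $\Delta$ by $\sigma$ changes neither $\kappa$
nor $w_{ij}/\tau$. So we may take $\sigma=1$, and then
$\tau^2=1+p/\Delta^2\ge1$. We use the Gaussian integral
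\begin{equation}\label{eq:gauss}
\E e^{sG^2}=(1-4s)^{-1/2}e^{sa^2/(1-4s)},
\qquad G\sim\mathcal N(a,2),\quad s<1/4.
\end{equation}
Put
\[
d:=\norm{\mu_i-\mu_j}_2,\qquad\rho:=\max\{d,\Delta\},\qquad
Z:=\norm{X_i-X_j}_2^2-2p-d^2.
\]
Apply \eqref{eq:gauss} to each coordinate of $X_i-X_j$, and use
$-\log(1-x)-x\le x^2$ for $|x|\le1/2$. For $|s|\le1/8$ this gives
\[
\log\E e^{sZ}
=\frac p2\bigl(-\log(1-4s)-4s\bigr)+\frac{4s^2d^2}{1-4s}
\le8s^2(p+d^2)\le8s^2\tau^2\rho^2.
\]
By Markov's inequality with $s=\pm1/(32\tau^2)$, each of the events
$\{Z\ge\rho^2/2\}$ and $\{Z\le-\rho^2/2\}$ has probability at most
\[
\exp\Bigl(-\frac{\rho^2}{64\tau^2}+\frac{\rho^2}{128\tau^2}\Bigr)
=e^{-\lambda\rho^2}.
\]

The pair is kept exactly when $Z\ge\Delta^2/2-d^2$. Let $q$ be the probability of
this event. If $z_i^*=z_j^*$, then $d=0$ and $\rho=\Delta$, so
$q\le e^{-\lambda\Delta^2}=e^{-\kappa/128}$. If $z_i^*\ne z_j^*$, then $\rho=d$
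and $\Delta^2/2-d^2\le-\rho^2/2$, so $1-q\le e^{-\lambda d^2}$. In either case
$(1-q)e^{\lambda d^2}\le1$.

Now split the expectation according to whether the pair is dropped or kept, and
apply Cauchy--Schwarz to the second part. By \eqref{eq:gauss} and
$\lambda\le1/128$,
\begin{align*}
\E e^{\lambda\ip{v,w_{ij}}^2}
&\le(1-q)e^{\lambda d^2}
+\sqrt q\,\bigl(\E e^{2\lambda\ip{v,\varepsilon_i-\varepsilon_j}^2}\bigr)^{1/2}\\
&\le1+\sqrt q\,(1-8\lambda)^{-1/4}\le e^{2\sqrt q}.
\end{align*}
Finally, use $q\le e^{-\kappa/128}$ within a cluster and $q\le1$ across clusters.
\end{proof}

\begin{proposition}[Perturbation of the transformed data]\label{prop:main}
We have
\begin{equation}\label{eq:mgf}
\E\exp\Bigl(\frac{\Xi^2}{1024\,\tau^2}\Bigr)
\le5^p\exp\bigl(2m+ne^{-\kappa/256}\bigr).
\end{equation}
In particular, if $\kappa\ge256h$, then with probability at least
$1-e^{-(p+m)}$,
\begin{equation}\label{eq:event}
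\Xi\le64\,\tau\sqrt{p+m}=64\,\Delta\sqrt{\frac{p+m}{\kappa}}.
\end{equation}
\end{proposition}

\begin{proof}
For $t\in[n]$ and a unit vector $v$, let
\[
W_t(v):=\sum_{\substack{i<j\\ i+j\equiv t\ (\mathrm{mod}\ n)}}\ip{v,w_{ij}}^2.
\]
In this sum each index determines its partner, so the pairs are disjoint and the
terms are independent. There are at most $n/2$ pairs. At most $m$ of them join
different clusters, because each such pair uses one of the $m$ indices outside a
fixed largest cluster. By Lemma~\ref{lem:onepair},
\[
\E e^{\lambda W_t(v)}\le\exp\bigl(2m+ne^{-\kappa/256}\bigr).
\]
Every pair occurs for exactly one $t$. Hence (F1), Lemma~\ref{lem:pairs} and the
convexity of the exponential give
\[
e^{\lambda\Xi^2/8}
\le\max_{v\in\mathcal V}\exp\Bigl(\frac1n\sum_{t=1}^n\lambda W_t(v)\Bigr)
\le\sum_{v\in\mathcal V}\frac1n\sum_{t=1}^ne^{\lambda W_t(v)}.
\]
Taking expectations proves \eqref{eq:mgf}.

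If $\kappa\ge256h$, then $ne^{-\kappa/256}\le ne^{-h}\le p+m$, so the right side
of \eqref{eq:mgf} is at most $e^{3(p+m)}$. By Markov's inequality,
\eqref{eq:event} fails with probability at most
$e^{-4(p+m)}e^{3(p+m)}=e^{-(p+m)}$.
\end{proof}

\section{Proof of the Result on Dimension Reduction}\label{app:dim}

For $r\in\{r_0,r_*\}$, write $\Pi_r:=\widehat U_r\widehat U_r^\top$. Since
$\rank(P_c)\le r$, fact (F2) gives
\begin{equation}\label{eq:proj}
\norm{(I_p-\Pi_r)P_c}_\op
\le\norm{(I_p-\Pi_r)Y}_\op+\norm{Y-P_c}_\op\le2\Xi.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By \eqref{eq:kappa} we have $\kappa\ge256h$, so \eqref{eq:event} holds with the
stated probability. The pseudoinverse $P_c^+$ satisfies $P_cP_c^+=U_0U_0^\top$
and $\norm{P_c^+}_\op=1/\sigma_{r_0}(P_c)$. By (F3) and \eqref{eq:proj},
\[
\norm{\Pi_{r_0}-U_0U_0^\top}_\op
=\norm{(I_p-\Pi_{r_0})P_cP_c^+}_\op
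\le\frac{2\Xi}{\sigma_{r_0}(P_c)}.
\]
Substituting \eqref{eq:event} finishes the proof.
\end{proof}

\section{Proof of the Result on Clustering Accuracy}\label{app:clust}

\begin{proof}[Proof of Theorem~\ref{thm:clust}]
By \eqref{eq:kappa} we have $\kappa\ge2^{17}T\ge256h$, so \eqref{eq:event} holds
with the stated probability. We work on that event.

Write $\Pi:=\Pi_{r_*}$, and let $\widehat C\in\R^{p\times n}$ have columns
$\widehat U_{r_*}\widehat\nu_{\widehat z_i}$. The columns of
$\widehat U_{r_*}^\top P_c$ are constant on each cluster, so they give a
candidate in \eqref{eq:kmeans}. Since $\widehat U_{r_*}$ is an isometry,
minimality yields
\[
\norm{\Pi Y-\widehat C}_\F\le\norm{\Pi(Y-P_c)}_\F\le\sqrt{r_*}\,\Xi,
\]
and therefore $\norm{\widehat C-\Pi P_c}_\F\le2\sqrt{r_*}\,\Xi$. The columns of
$\widehat C-\Pi P_c$ lie in the range of $\Pi$, and $(I_p-\Pi)P_c$ has rank at
most $r_*$. By Pythagoras and \eqref{eq:proj},
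\[
\norm{\widehat C-P_c}_\F^2
=\norm{\widehat C-\Pi P_c}_\F^2+\norm{(I_p-\Pi)P_c}_\F^2\le8r_*\Xi^2.
\]

Let $\mathcal B$ be the set of $i$ for which the $i$th column of
$\widehat C-P_c$ has norm at least $\Delta/2$. Then
\[
|\mathcal B|\le\frac{32r_*\Xi^2}{\Delta^2}
\le\frac{2^{17}r_*(p+m)}{\kappa}\le\frac{r_*(p+m)}{T}<n_{\min}.
\]
So the $k$ sets $\{\widehat z_i:i\in B_a\setminus\mathcal B\}$, $a\in[k]$, are
nonempty. They are also disjoint. Indeed, if $i,j\notin\mathcal B$ have the same
estimated label, then columns $i$ and $j$ of $\widehat C$ agree, so
$\norm{\mu_i-\mu_j}_2<\Delta$ and $z_i^*=z_j^*$.

Since $k$ disjoint nonempty subsets of $[k]$ must be singletons, some permutation
$\pi$ satisfies $\pi(\widehat z_i)=z_i^*$ for all $i\notin\mathcal B$. Thus
$\ell(\widehat z,z^*)\le|\mathcal B|/n$ and
$\ell_\infty(\widehat z,z^*)\le|\mathcal B|/n_{\min}$, and the bound
$|\mathcal B|\le2^{17}r_*(p+m)/\kappa$ gives both claims.
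\end{proof}

\end{document}
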